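# Depth-Independent Polynomial Convergence of Monte Carlo Search on Incremental Random Game Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study two-player zero-sum game trees with a fixed branching factor. Each edge carries an independent reward from a known log-concave density, revealed when its parent is expanded. We prove that a posterior sampling tree search, after $t$ expansions, has expected error $O(t^{-\alpha})$ in the minimax value and picks a wrong root move with probability $O(t^{-\alpha})$. The exponent $\alpha>0$ and the constants do not depend on the depth. The entire optimal line of play can therefore be found, with high probability, from a number of expansions polynomial in the depth. In contrast, the best estimate based on a lookahead of $d$ levels, short of the end of the game, has error $\Theta(1/d)$. Depth-limited alpha-beta search thus converges no faster than $1/\log t$.

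## FIELD

This paper concerns online planning in games, and specifically the average-case cost of finding minimax moves by selective search.

## BACKGROUND

Monte Carlo tree search is used on trees far too deep to exhaust, but its usual guarantees describe a fixed tree as the budget tends to infinity. This is the case for UCT [12] and for the maximum entropy search MENTS of Xiao, Huang and coauthors [25, 26]. The constants in these guarantees deteriorate with the depth. Some deterioration is unavoidable, since minimax evaluation takes exponentially many queries in the worst case [22].

The standard synthetic benchmark is the *incremental* random tree, in which the payoff is a sum of independent edge rewards. It is called a P-game in [12], and its one-player version is the test bed of [25]. It has been used to study game search since the 1970s [16, 15, 13]. We ask whether selective search can find exact minimax moves in this model at a cost that does not grow exponentially with the depth.

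## SUMMARY

For a fixed branching factor and a known log-concave reward density, such as a uniform or Gaussian one, we show the following.

- A lookahead of $d$ levels that stops short of the end of the game determines the root value to within $\Theta(1/d)$ (Theorem 1). Reaching error $\varepsilon$ by depth-limited alpha-beta therefore costs $\exp(\Omega(1/\varepsilon))$ expansions.
- An anytime Monte Carlo search with no tuning parameters reaches error $\varepsilon$ with $\mathrm{poly}(1/\varepsilon)$ expansions at every depth (Theorem 4).
- The same search finds the whole optimal line of a game of depth $H$, with probability $1-\delta$, from $\mathrm{poly}(H/\delta)$ expansions (Corollary 5).

We know of no earlier subexponential bound for finding optimal moves in this model.

## DETAILED DESCRIPTION

### Incremental Game Trees

Consider a complete $K$-ary tree, $K\ge2$, with root $s_0$ and depth $H\ge1$. The players alternate. The player who takes move $a$ at node $s$ receives $r(s,a)$ from the opponent, and play continues at the child $sa$. The rewards are i.i.d. with a log-concave density $\varphi$. Terminal nodes have value $0$, and elsewhere

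$$Q(s,a)=r(s,a)-V(sa),\qquad V(s)=\max_a Q(s,a).\tag{1}$$

The *principal variation* is the almost surely unique path of maximizing moves from the root.

The *height* of a node is its distance from the terminal level. We write $F_h$ for the law, or distribution function, of the value at height $h$. These laws depend only on $K$ and $\varphi$.

*Expanding* a node reveals its $K$ rewards. An algorithm may expand the root or any nonterminal child of an expanded node. The *frontier* consists of the unexpanded children of expanded nodes; initially it is the root alone. Probabilities are over the tree and the algorithm's randomness. All constants depend only on $K$ and $\varphi$, and $C,c>0$ may change from line to line.

### Fixed-Depth Search

**Theorem 1.** *For $1\le d<H$,*

$$\frac cd\le\inf_{\hat V}\mathbb E|\hat V-V(s_0)|\le\frac Cd,$$

*where the infimum is over all, possibly randomized, functions of the rewards in the top $d$ levels.*

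An alpha-beta search of depth $d$ examines at least $K^{d/2}$ nodes at that depth [11]. With $t\ge2$ expansions and $d<H$, its error is therefore at least $c/\log t$, whatever function of the observed rewards it uses for evaluation.

Any algorithm with $t<H$ expansions sees only the top $t$ levels, so its error is at least $c/t$. A polynomial rate is thus the best kind of rate that can hold uniformly in $H$.

### Posterior Sampling Tree Search

In the softmax bandit of [25], the optimal sampling proportions are the derivatives of the smoothed maximum being estimated. We apply this principle to the minimax value, smoothed by the uncertainty that remains at the frontier. The result is Thompson sampling [24] of the principal variation, which we call posterior sampling tree search (PSTS).

```
1: for i = 1, ..., t do
2:     At each frontier node, of height h say, draw a fresh value from F_h.
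3:     Back these values up through the expanded nodes by (1).
4:     Follow the maximizing moves from the root to a frontier node.
5:     Expand that node unless it is terminal.
6: end for
7: Repeat lines 2-3. Return the root value and the maximizing root move.
```

The probability of selecting a frontier node is the absolute derivative of the expected backed-up root value with respect to a shift at that node. With one player and i.i.d. Gumbel draws in line 2, this probability would be the Boltzmann policy of MENTS. A run takes $O(Kt^2)$ arithmetic operations and draws from the laws $F_h$.

### Convergence

An *estimator* computes a number $Y(s)$ from the rewards below $s$ and fresh randomness, using the same rule at all nodes of a given height. Its error beyond tolerance $u$ is

$$\mathcal E_u(Y)=\mathbb E\,(|Y(s)-V(s)|-u)_+ .$$

Let $W_1$ denote the Wasserstein distance. The first step shows that minimax backups remove errors larger than $\varepsilon$ in about $1/\varepsilon$ levels, provided the estimates have nearly the right distribution.

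**Theorem 2.** *There are $C_1\ge1$ and $c_1,\kappa>0$ with the following property. Let $0<\varepsilon\le1$, and let $Y$ be an estimator at height $h$ whose law is within $W_1$-distance $\kappa\varepsilon$ of $F_h$. Let $U$ be obtained by backing up $Y$ through $n\ge0$ full levels. Then*

$$\mathcal E_u(U)\le C_1e^{-c_1\varepsilon n}\,\mathcal E_u(Y)\qquad\text{for all }u\ge\varepsilon .$$

Moves within $O(\varepsilon)$ of the best also occur about once in $1/\varepsilon$ levels. Over the depth that Theorem 2 requires, only a bounded expected number of lines therefore matter, and coarser estimates can identify them. This leads to a recursive search.

**Theorem 3.** *There is $\beta>0$ such that, for all $H,N\ge1$, some deterministic algorithm with at most $N$ expansions has expected absolute error at most $CN^{-\beta}$ at the root.*

An influence inequality then shows that PSTS is polynomially competitive with this algorithm, which gives the main result.

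**Theorem 4.** *There is $\alpha>0$ such that, for all $H,t\ge1$, the value $\hat V_t$ and move $\hat a_t$ returned by PSTS satisfy*

$$\mathbb E|\hat V_t-V(s_0)|\le Ct^{-\alpha},\qquad \mathbb P(\hat a_t\ne a^*)\le Ct^{-\alpha},$$

*where $a^*$ is the minimax move at the root.*

**Corollary 5.** *Let $0<\delta<1$. Choose every move of both players by a fresh run of PSTS with $t=\lceil(CH/\delta)^{1/\alpha}\rceil$. With probability at least $1-\delta$, the resulting line is exactly the principal variation.*

### Related Work

For trees with independent *leaf* values, exact evaluation requires exponentially many queries on average [18, 23]. For one-player incremental trees, Karp and Pearl [9] found near-optimal paths in polynomial expected time. For two players, Devroye and Kamoun [7] studied the distribution of the value. Nau [15] and Korf and Chickering [13] studied lookahead and selective search experimentally.

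Fixed-confidence minimax search has instance-dependent bounds that sum over the leaves [10]. Planners that exploit smooth backups [8, 6] estimate a regularized value, with bounds that grow with the effective horizon.

Expanding the leaf to which a smoothed root value is most sensitive is an idea of Rivest [21], and Bayesian selective search was developed by Baum and Smith [2]. Our contribution is the analysis. Several of its ingredients have earlier sources.

- Whether a root value is determined by nearby randomness is the endogeny question of [1]. It is studied for minimax trees without edge rewards in [14].
- Counting nearly optimal lines resembles Wästlund's argument for random matching [20].
- The influence inequality is that of O'Donnell, Saks, Schramm and Servedio [17]. Its use for comparing a greedy query rule with an optimal one follows Blanc, Lange and Tan [3].

### Scope

We do not determine the best exponent $\alpha$, and the one given by the proof is very small. The reward law must be known and edge rewards must be observable; we do not treat rollouts that reveal only a final outcome. Corollary 5 concerns the principal variation and gives no guarantee against an opponent who steers toward atypical positions. No rate is claimed for UCT or MENTS themselves.

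## A. Proofs for Minimax Backups

Let $X$ have density $\varphi$, and put $M=\sup\varphi<\infty$. For a law $\mu$, let $\Phi\mu$ be the law of the maximum of $K$ independent copies of $X-Y$, where $Y\sim\mu$ is independent of $X$. Thus $F_h=\Phi F_{h-1}$. Let $V_h$ denote a variable with law $F_h$.

For $h\ge1$, let $G_h$, $g_h$ and $m_h$ be the distribution function, density and median of $X-V_{h-1}$. Then $g_h\le M$, and $F_h=G_h^K$ has density $f_h=KG_h^{K-1}g_h$.

### A.1 Technical Lemmas

**Lemma 1.** *The following hold for all $h\ge1$.*

*(a) $f_h\ge c\min(F_h,1-F_h)$ and $g_h\ge c\min(G_h,1-G_h)$.*

*(b) $F_h$ and $G_h$ have exponential tails about $m_h$, uniformly in $h$, and $|m_h+m_{h+1}|\le C$.*

*(c) For every $R>0$ there are $h_0$ and $c_R\in(0,1]$ such that $g_h\ge c_R$ on $[m_h-R-1,\,m_h+R+1]$ whenever $h\ge h_0$.*

*Proof.* (a) Log-concavity is preserved by convolution, by products and by passing to distribution functions [19]. Hence $g_h$ and $f_h$ are log-concave. For a log-concave density $f$ with distribution function $F$, the function $f\circ F^{-1}$ is concave on $(0,1)$ [4]. Therefore

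$$f\ge(\sup f)\min(F,1-F).\tag{2}$$

Since $\sup g_h\ge\sup f_h/K$, it suffices to bound $\sigma_h=1/\sup f_h$.

The map $\chi(u)=1-(1-u^K)^K$ has a unique fixed point $u^*\in(0,1)$. Its iterates tend to $0$ below $u^*$ and to $1$ above it [18]. Define $x<y$ by $\mathbb P(V_h>x)=u^*+\eta$ and $\mathbb P(V_h>y)=u^*-\eta$. By (2), we can fix $\eta>0$, depending only on $K$, so that $y-x\le\sigma_h/4$.

Two backup levels with zero rewards apply $\chi$ to the tail function. So there is a fixed $n$ such that $2n$ levels with zero rewards put the value in $[x,y]$ with probability at least $3/4$. There is also a fixed $b$ such that all actual rewards in these levels lie in $[-b,b]$ with probability at least $3/4$.

Thus $V_{h+2n}\in[x-2nb,\,y+2nb]$ with probability at least $1/2$. This gives $\sigma_{h+2n}\le\sigma_h/2+8nb$, so $\sigma_h$ is bounded.

(b) Integrating (a) gives the tails of $G_h$, and hence those of $F_h=G_h^K$. The variable $X-V_h$ is then concentrated near both $m_{h+1}$ and $-m_h$.

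(c) Choose $x_0$ and $\eta>0$ so that both $X>x_0+\eta$ and $X<x_0-\eta$ have positive probability. Choose $b$ with $\mathbb P(|V_h-m_h|\le b)\ge1/2$ for all $h$.

Fix $n$ and let $h>2n$. With probability bounded below independently of $h$, all of the following occur:

- every value at depth $2n$ is within $b$ of $m_{h-2n}$;
- above that depth, all rewards of the root player exceed $x_0+\eta$;
- above that depth, all rewards of the opponent are below $x_0-\eta$.

On this event $V_h\ge m_{h-2n}-b+2n\eta$. Symmetrically, $V_h\le m_{h-2n}+b-2n\eta$ with probability bounded below.

We can arrange that $2n\eta-b-|m_h-m_{h-2n}|>R+1$ for all $h>2n$. If $X$ is unbounded, take $n=1$ and $\eta$ large, and use (b). If $X$ is bounded, adding a bottom level changes the root value by a bounded amount, so $|m_{h+1}-m_h|\le C$. Together with (b) this bounds $m_h$, and we take $n$ large.

Both tails of $F_h$ beyond distance $R+1$ from $m_h$ now have mass bounded below. The same follows for $G_h$, and (a) finishes the proof. ∎

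For $\Gamma:\mathbb R\to[0,1]$, define the positive operator

$$(\mathcal L[\Gamma]w)(v)=K\,\mathbb E\big[\Gamma(X-v)^{K-1}w(X-v)\big].$$

We use the supremum norm, so the norm of a positive operator is the norm of its value on the constant function $1$.

Place i.i.d. values with law $\mu$ at height $h$, and back them up through $n$ levels. The law at height $j$ is $\mu_j=\Phi^{j-h}\mu$. Let $G_j^\mu$ and $g_j^\mu$ be the distribution function and density of an action value there. Define weights

$$w_{h+n}=1,\qquad w_{j-1}=\mathcal L[G^\mu_j]\,w_j .\tag{3}$$

Given that a particular node at height $h$ has value $v$, it lies on the principal variation with probability $K^{-n}w_h(v)$. Induction also gives $\int w_j\,d\mu_j=1$.

**Lemma 2.** *There are $\rho_0>0$ and $C_0\ge1$ such that, if $W_1(\mu_j,F_j)\le\rho_0$ for $h\le j<h+n$, then $w_j\le C_0$ for all $j$.*

*Proof.* Put $\eta=1/(32K^4)$. By Lemma 1(b), fix $R$ such that for all $j\ge1$,

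$$G_j(m_j-R)\le\eta,\qquad \mathbb E\,G_{j+1}(X-z)\le\eta\quad\text{for }z>m_j+R.$$

Take $h_0$ and $c_R$ from Lemma 1(c).

For $j>h$ we have $\|G_j^\mu-G_j\|\le M\rho_0$, so the distribution functions of $\mu_j$ and $F_j$ differ by at most $KM\rho_0$. Since $\varphi$ is unimodal, its total variation is at most $2M$. Hence $\|g_j^\mu-g_j\|\le2KM^2\rho_0$ for $j\ge h+2$. Choose $\rho_0$ with $M\rho_0\le\eta$ and $2KM^2\rho_0\le c_R/2$.

Let $Z=X-v$, and let $X'$ be an independent copy of $X$. Treating the two tails of $Z$ separately gives, for every $v$,

$$K^2\,\mathbb E\big[G^\mu_j(Z)^{K-1}G^\mu_{j+1}(X'-Z)^{K-1};\ |Z-m_j|>R\big]\le2K^2\eta=\frac1{16K^2}.\tag{4}$$

Put $u_j=K(G_j^\mu)^{K-1}w_j$. Then $w_{j-1}(v)=\mathbb E\,u_j(Z)$ and $\int u_jg_j^\mu=1$. For $\max(h+2,h_0)\le j<h+n$, the integral of $u_j$ over $[m_j-R,m_j+R]$ is therefore at most $2/c_R$. Combining this with (4),

$$\|w_{j-1}\|\le 2M/c_R+\tfrac12\|w_{j+1}\|.$$

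The top two weights are at most $K$, so all weights in this range are bounded. At most $h_0+1$ steps remain, and each multiplies the norm by at most $K$. ∎

**Lemma 3.** *If $\mu$ and $\nu$ are within $W_1$-distance $\rho_0/C_0$ of $F_h$, then $W_1(\Phi^n\mu,\Phi^n\nu)\le C_0W_1(\mu,\nu)$ for all $n\ge0$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. On the line, $W_1$ is the $L^1$ distance between quantile functions [5]. Let $(Y,Y')$ be the quantile coupling of $\mu$ and $\nu$, and put $Y_\lambda=(1-\lambda)Y+\lambda Y'$.

The law of $Y_\lambda$ is within $\rho_0/C_0$ of $F_h$. By the induction hypothesis, applied to this law and $F_h$, it satisfies the condition of Lemma 2.

Place independent copies of $Y_\lambda$ at height $h$. The root value is piecewise linear in $\lambda$. Its derivative is $\pm(Y'-Y)$, evaluated at the end of the principal variation. By Lemma 2, the expected absolute derivative is at most $C_0\mathbb E|Y'-Y|$. Integrate over $\lambda\in[0,1]$. ∎

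We will twice use the following fact, obtained by expanding the product. Suppose that every product of $m\ge0$ consecutive operators $\mathcal L_j$ has norm at most $C\gamma^m$, and that $\|\mathcal P_j\|\le p$. Then a product of $n$ consecutive perturbed operators satisfies

$$\Big\|\prod_j(\mathcal L_j+\mathcal P_j)\Big\|\le C(\gamma+Cp)^n.\tag{5}$$

The *gap* of move $a$ at $s$ is $V(s)-Q(s,a)$. A node is *$\rho$-principal* if every move on the path to it has gap at most $\rho$.

**Lemma 4.** *Let $\rho\ge0$. Given its own subtree, a node at depth $n$ is $\rho$-principal with probability at most $K^{-n}C_0e^{C\rho n}$.*

*Proof.* The conditional probability depends on the subtree only through its value $v$. For a node at height $j$, let $\omega_j(v)$ be this probability multiplied by the number of nodes at that level.

Let $Z=X-v$, and let $Z'$ be the largest action value among the $K-1$ sibling moves. Then

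$$\omega_{j-1}(v)=(\mathcal L[G_j]\omega_j)(v)+K\,\mathbb E[\omega_j(Z');\ Z<Z'\le Z+\rho].$$

The second operator has norm at most $K^2M\rho$. Apply Lemma 2 and (5). ∎

### A.2 Proof of Theorem 2

*Damped weights.* Put $\mathcal L_j^\varepsilon=\mathcal L[G_j(\cdot-\varepsilon/2)]$. With $Z_0=v$ and $Z_i=X_i-Z_{i-1}$ for independent copies $X_i$ of $X$,

$$(\mathcal L^\varepsilon_{h+1}\cdots\mathcal L^\varepsilon_{h+n}1)(v)=K^n\,\mathbb E\prod_{i=1}^nG_{h+i}(Z_i-\varepsilon/2)^{K-1}.$$

Group the steps into $p=\lfloor n/2\rfloor$ consecutive pairs. Call the pair $(i,i+1)$ *central* if $|Z_i-m_{h+i}|\le R$.

By (4) and successive conditioning, the paths with at least $p/2$ noncentral pairs contribute at most

$$K\,2^p\,(K^2)^{p/2}(16K^2)^{-p/2}=K2^{-p}.$$

If $j\ge h_0$ and $|z-m_j|\le R$, Lemma 1(c) gives $G_j(z-\varepsilon/2)\le(1-c_R\varepsilon/2)G_j(z)$. By Lemma 2, the remaining paths contribute at most $C_0(1-c_R\varepsilon/2)^{p/2-h_0}$. Hence, for some $c_1>0$,

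$$\|\mathcal L^\varepsilon_{h+1}\cdots\mathcal L^\varepsilon_{h+n}\|\le Ce^{-2c_1\varepsilon n}.\tag{6}$$

*Propagation of errors.* Let $\mu$ be the law of $Y$, and let $U_j$ and $V_j$ be the backed-up and true values at one node of height $j$. Define

$$q_j(z)=\mathbb P\big(\min(U_j,V_j)\le z-u/2,\ \max(U_j,V_j)>z+u/2\big).$$

Then $\int q_j=\mathcal E_u(U_j)$.

Suppose this event occurs. Some move then has an action value above $z+u/2$ in one of the two evaluations. In the other evaluation, that move and all its siblings have action values at most $z-u/2$. Different moves are independent, so

$$q_j(z)\le K\,\Gamma_j(z)^{K-1}\,\mathbb E\,q_{j-1}(X-z),\qquad \Gamma_j(z)=\max(G_j,G_j^\mu)(z-u/2).$$

By Fubini, $\int q_jw\le\int q_{j-1}\,\mathcal L[\Gamma_j]w$ for every $w\ge0$. Therefore

$$\mathcal E_u(U)\le\|\mathcal L[\Gamma_{h+1}]\cdots\mathcal L[\Gamma_{h+n}]\|\ \mathcal E_u(Y).$$

Take $\kappa\le\rho_0/C_0$. Lemma 3 gives $\Gamma_j\le G_j(\cdot-\varepsilon/2)+MC_0\kappa\varepsilon$. So $\mathcal L[\Gamma_j]$ is dominated by $\mathcal L_j^\varepsilon$ plus a positive operator of norm at most $K^2MC_0\kappa\varepsilon$.

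By (5) and (6), the product has norm at most $C(e^{-2c_1\varepsilon}+C\kappa\varepsilon)^n$. For small enough $\kappa$ this is at most $C_1e^{-c_1\varepsilon n}$. ∎

### A.3 Proof of Theorem 1

Put $h=H-d\ge1$.

*Upper bound.* Draw independent values from $F_h$ at depth $d$ and back them up. The resulting estimators have exactly the right law at every height. Let $e_n$ be their mean absolute error $n$ levels above depth $d$.

Lemma 1(b) gives $e_n\le C$. Theorem 2 gives $e_{n+m}\le\varepsilon+C_1e^{-c_1\varepsilon m}e_n$ for every $\varepsilon\le1$. The error thus falls below $2$ in a bounded number of levels, and then from $4\varepsilon$ to $2\varepsilon$ in $C/\varepsilon$ levels. Summing over dyadic $\varepsilon$ gives $e_d\le C/d$.

*Lower bound.* Form a second tree by resampling each subtree at depth $d$ independently with probability $\lambda$. Denote its values by $V'$. The two trees are exchangeable.

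At a node of height $j$, put $q_j(z)=\mathbb P(V\le z<V')$ and $\bar q_j(z)=\mathbb E\,q_{j-1}(X-z)$. Then

$$q_h=\lambda F_h(1-F_h),\qquad q_j=G_j^K-(G_j-\bar q_j)^K,$$

and consequently

$$KG_j^{K-1}\bar q_j-K^2\bar q_j^{\,2}\le q_j\le KG_j^{K-1}\bar q_j .$$

The right inequality and Lemmas 1(b) and 2 give $\int q_j\le C\lambda$. Since $\bar q_j\le M\int q_{j-1}$, it follows that $\int\bar q_j^{\,2}\le C\lambda^2$.

Take the weights (3) with $\mu=F_h$ and $n=d$. The left inequality yields

$$\int q_jw_j\ge\int q_{j-1}w_{j-1}-C\lambda^2 .$$

We have $\int w_hf_h=1$ and $w_h\le C_0$. The region where $\min(F_h,1-F_h)\ge1/(4C_0)$ therefore carries at least half of this integral. Since $f_h\le KM$, we get $\int q_hw_h\ge c\lambda$. Summing over the levels,

$$\mathbb E|V(s_0)-V'(s_0)|=2\int q_H\ge c\lambda-Cd\lambda^2.$$

Choosing $\lambda$ to be a small multiple of $1/d$ makes the right side at least $c/d$. An estimate $\hat V$ based on the shared top levels has the same mean error in both trees. By the triangle inequality, that error is at least $c/(2d)$. ∎

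## B. Proofs for Search

Given the history of any search, the unrevealed rewards are still i.i.d. with density $\varphi$. Lines 2–3 of PSTS therefore produce a root value, and a path to the frontier, that are a conditionally independent copy of the true ones. We call that value a *posterior sample*.

### B.1 Proof of Theorem 3

Put $\varepsilon_k=2^{-k}$. We choose constants in the following order.

- $\theta\in(0,1/4]$ satisfies $3C_0\theta\le\kappa$.
- The integer $D$ satisfies $C_1e^{-c_1D}\max\{32,\ 2\sup_{h\ge1}\mathbb E|V_h-m_h|\}\le\theta$.
- $A\ge1$ is large enough, depending on $D$, for (11), (12) and the cost bound below.
- The integer $L\ge1$ satisfies $100A\theta^{L-1}\le1$.
- $B=\max(K^D,31A^2)$.

We construct estimators $Y_{k,\ell}$ at all heights, by induction on $k$ and then on $\ell$. At terminal nodes they return $0$. Each uses at most $N_{k,\ell}=B^{\ell+(L+1)k}$ expansions in expectation, counting repetitions. Writing $\mu_{k,\ell,h}$ for the law of $Y_{k,\ell}$ at height $h$, they satisfy

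$$\mathcal E_{\varepsilon_k}(Y_{k,\ell})\le\varepsilon_k\theta^\ell\qquad(k\ge0,\ \ell\ge1),\tag{7}$$

$$\mathcal E_{6\varepsilon_k}(Y_{k,\ell})\le4\varepsilon_k\theta^{\ell+L}\qquad(k\ge1,\ \ell\ge0),\tag{8}$$

$$\sup_{n\ge0}W_1(\Phi^n\mu_{k,\ell,h},F_{h+n})\le C_0\varepsilon_k\sum_{i=1}^{\ell}\theta^i\qquad(k\ge1,\ \ell\ge0).\tag{9}$$

The right side of (9) is at most $\tfrac23\kappa\varepsilon_k$, so Theorem 2 applies to these estimators.

**The case $k=0$, $\ell\ge1$.** Expand the top $D\ell$ levels, or the whole subtree if it is shallower, and return a posterior sample. Theorem 2 with $\varepsilon=1$ gives (7). The cost is at most $K^{D\ell}$.

**The case $k\ge1$, $\ell=0$.** Run $T=Y_{k-1,L}$ and return a posterior sample $Y$ given that run. The expected cost is at most $N_{k-1,L}\le N_{k,0}$. The law of $Y$ is exactly $F_h$, which gives (9).

The pairs $(Y,T)$ and $(V,T)$ have the same law. By (7) and the triangle inequality, $\mathcal E_{4\varepsilon_k}(Y)\le4\varepsilon_k\theta^L$. This gives (8), and also

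$$\mathcal E_{\varepsilon_k}(Y_{k,0})\le8\varepsilon_k.\tag{10}$$

**The case $k,\ell\ge1$.** Let $s$ have height $h$. Put $\varepsilon=\varepsilon_k$, $d=\min(h,D/\varepsilon)$ and $N=N_{k,\ell}$, and measure depths from $s$.

For $0\le j<k$, the *test at scale $j$* is $T_j=Y_{j,\ell+L(k-j)}$. It *errs* if $|T_j-V|>2\varepsilon_j$. By (7) and Markov's inequality, this has probability at most $\theta^{\ell+L(k-j)}$.

The estimator starts with $s$ retained and proceeds as follows.

1. Expand each retained node $x$ of depth less than $d$, and make all its moves candidates. Then run rounds $j=0,\dots,k-1$, stopping if only one candidate remains. In round $j$, give each candidate $a$ the score $r(x,a)-T_j(xa)$, and discard those more than $16\varepsilon_j$ below the best score. Retain the children reached by the surviving moves.
2. Compute $Y_{k,\ell-1}$ at the retained nodes of depth $d$. Back these values up over the retained moves to obtain $\hat U$.
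3. If steps 1–2 would exceed $(6AN/B)\,\theta^{-\ell-L}$ expansions, abort them and set $\hat U=0$.
4. Compute $T=T_{k-1}(s)$. Return the point $Y$ of $[T-4\varepsilon,\,T+4\varepsilon]$ nearest to $\hat U$.

For the analysis, imagine that all tests and all depth-$d$ estimates have been computed in advance, each with its own randomness. Let $U(x)$ be the backup of all the depth-$d$ estimates over the full tree. We will show that $\hat U=U(s)$ with high probability.

*Relevant tests.* Let $\mathcal N$ be the set of $40\varepsilon$-principal nodes of depth at most $d$. Call the test $T_j(xa)$ *relevant* if $x\in\mathcal N$ has depth less than $d$, and either $j=0$ or $|Q(x,a)-Q(x,a')|\le40\varepsilon_j$ for some $a'\ne a$.

Given everything below $x$ except $r(x,a)$, the last condition has probability at most $80KM\varepsilon_j$. Let $\xi(xa)\ge0$ depend only on the subtree at $xa$ and the randomness of its test, and have mean at most $\bar\xi$. Since $\varepsilon d\le D$, summing Lemma 4 over the depths gives

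$$\mathbb E\sum_{(x,a):\,T_j(xa)\text{ relevant}}\xi(xa)\le A\,2^{k-j}\,\bar\xi.\tag{11}$$

Let $\mathcal B_1$ be the event that some relevant test errs. By (11),

$$\mathbb P(\mathcal B_1)\le\sum_{i\ge1}A2^i\theta^{\ell+Li}\le4A\theta^{\ell+L}.$$

As long as no test at a node errs, round $j$ keeps every candidate with gap at most $12\varepsilon_j$ and discards every candidate with gap above $20\varepsilon_j$. Induction on the depth and the round now shows that, outside $\mathcal B_1$:

- every test run in step 1 is relevant;
- every retained node lies in $\mathcal N$;
- at a retained node, every move with gap at most $24\varepsilon$ survives.

*The retained moves suffice.* Let $\mathcal B_2$ be the event that, at some $x\in\mathcal N$ of depth less than $d$, the best move according to $U$ has true gap above $24\varepsilon$.

At such a node, that gap is at most the sum of the errors $|U-V|$ at two children. Hence some child $xa$ has error $\Delta>12\varepsilon$, and $Q(x,a)$ is within $2\Delta$ of a sibling's action value. Given everything below $x$ except $r(x,a)$, the latter has probability at most $4KM\Delta$.

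By Theorem 2 and (8),

$$\mathbb E[\Delta;\ \Delta>12\varepsilon]\le2\,\mathcal E_{6\varepsilon}(U(xa))\le8C_1\varepsilon\theta^{\ell+L-1}.$$

Summing with Lemma 4 over at most $D/\varepsilon$ depths gives

$$\mathbb P(\mathcal B_2)\le A\theta^{\ell+L-1}.\tag{12}$$

Outside $\mathcal B_1\cup\mathcal B_2$, the best move according to $U$ survives at every retained node. So $\hat U=U(s)$ unless the search aborts.

*Cost.* Let $S$ be the total cost of expanding the nodes of $\mathcal N$, running all relevant tests, and computing the depth-$d$ estimates in $\mathcal N$. By Lemma 4, (11) and the induction hypothesis,

$$\mathbb ES\le A\Big(2^k+\sum_{i\ge1}2^iNB^{-i}+N/B\Big)\le6AN/B.$$

Outside $\mathcal B_1$, steps 1–2 cost at most $S$. On $\mathcal B_1$ they cost at most the cap in step 3. Including step 4, the expected cost is at most

$$(6AN/B)(1+4A)+N/B\le N.$$

By Markov's inequality, an abort outside $\mathcal B_1$ has probability at most $\theta^{\ell+L}$. Altogether,

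$$\mathbb P(\hat U\ne U(s))\le3A\theta^{\ell+L-1}.$$

*Error.* From now on write $U=U(s)$ and $V=V(s)$. Put $\zeta=(|T-V|-2\varepsilon)_+$, so that $\mathbb E\zeta\le2\varepsilon\theta^{\ell+L}$ by (7). Step 4 gives $|Y-V|\le6\varepsilon+\zeta$, which proves (8).

If $d=h$, then $U=V$. Otherwise Theorem 2, with (7) or (10), gives

$$\mathcal E_\varepsilon(U)\le8C_1e^{-c_1D}\varepsilon\theta^{\ell-1}\le\varepsilon\theta^\ell/4.$$

The interval in step 4 has length $8\varepsilon$, and its distance from $U$ is at most $(|U-V|-\varepsilon)_++\zeta$. Therefore

$$\mathbb E|Y-U|\le8\varepsilon\,\mathbb P(\hat U\ne U)+\mathcal E_\varepsilon(U)+\mathbb E\zeta\le\varepsilon\theta^\ell/2.\tag{13}$$

Adding the last two bounds proves (7).

Finally, $U$ has law $\nu=\Phi^d\mu_{k,\ell-1,h-d}$. By (9) for $\ell-1$ and (13), both $\nu$ and $\mu_{k,\ell,h}$ are within $\kappa\le\rho_0/C_0$ of $F_h$. Lemma 3 and (13) then give $W_1(\Phi^n\mu_{k,\ell,h},\Phi^n\nu)\le C_0\varepsilon\theta^\ell$ for all $n$. This proves (9) and completes the induction.

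**Conclusion.** By (7), $Y_{k,1}$ has mean absolute error at most $2^{1-k}$. Given a budget $N\ge B^2$, take the largest $k$ with $N_{k,1}\le\sqrt N$. Run $Y_{k,1}$, and return $\mathbb EV(s_0)$ instead if the budget is exhausted.

Exhaustion has probability at most $N^{-1/2}$. By Lemma 1(b) and Cauchy–Schwarz, it adds at most $CN^{-1/4}$ to the error. The total error is therefore at most $CN^{-\beta}$ for some $\beta>0$. For $N<B^2$, return $\mathbb EV(s_0)$ directly. Fixing a value of the internal randomness that is no worse than average makes the algorithm deterministic. ∎

### B.2 Proof of Theorem 4

Write $V=V(s_0)$. Let $\mathcal G_i$ be the history after $i$ rounds, and let $e_i$ be the mean absolute error of a posterior sample given $\mathcal G_i$. With $P_i(z)=\mathbb P(V\le z\mid\mathcal G_i)$,

$$e_i=2\int\mathbb E\big[P_i(z)(1-P_i(z))\big]\,dz.$$

By Jensen's inequality, $e_i$ is nonincreasing in $i$.

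Fix $N\ge1$. For a frontier node $x$, let $p_i(x)$ be the conditional probability that $x$ lies on the principal variation. Let $p_i^*$ be the largest such probability among nonterminal frontier nodes of depth less than $N$, or $0$ if there are none.

*The probabilities become small.* Round $i+1$ selects $x$ with probability $p_i(x)$, conditionally independently of the true tree. It therefore expands a node of the principal variation at depth less than $N$ with probability at least $\mathbb E(p_i^*)^2$. At most $N$ rounds can do so. Hence some $i<t$ satisfies

$$\mathbb Ep_i^*\le\sqrt{N/t}.\tag{14}$$

*They bound the influences.* Condition on $\mathcal G_i$. The *influence* of a node is the mean absolute change in $V$ when its $K$ rewards are redrawn from their conditional law. Expanded nodes have influence zero.

Any other nonterminal node of depth less than $N$ lies in the subtree of a frontier node $x$ with $p_i(x)\le p_i^*$. Let $h\ge1$ be the height of $x$, and fix all rewards outside its subtree. As a function of $V(x)$, the root value has slope $\pm1$ on the set $I$ of values that put $x$ on the principal variation, and slope $0$ elsewhere.

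The values of $x$ before and after the redraw both have law $F_h$, and this pair is independent of $I$. By Lemma 1(a), a point $z$ lies between them with probability at most $2\min(F_h,1-F_h)(z)\le Cf_h(z)$. The influence is therefore at most

$$C\,\mathbb E\Big[\int_If_h\ \Big|\ \mathcal G_i\Big]=Cp_i(x)\le Cp_i^*.$$

*Comparison with Theorem 3.* We use the hybrid argument of [17]. Let $\mathcal A$ be the algorithm of Theorem 3 with budget $N$. Let $\omega$ and $\omega'$ be independent trees drawn from the conditional law given $\mathcal G_i$, which is a product law over nodes.

On $\omega$, the algorithm expands distinct nodes $x_1,\dots,x_m$, where $m\le N$ and all depths are less than $N$. Let $\omega^j$ agree with $\omega$ at $x_{j+1},\dots,x_m$ and with $\omega'$ elsewhere. Then $\omega^m=\omega'$. The tree $\omega^0$ has the same law as $\omega$, and $\mathcal A(\omega^0)=\mathcal A(\omega)$.

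Condition further on the answers to the first $j-1$ expansions, and suppose that $m\ge j$. Then $\omega^{j-1}$ still has the product law, and $\omega^j$ is obtained from it by independently redrawing $x_j$. Each step thus changes $V$ by at most $Cp_i^*$ in conditional expectation. By the triangle inequality and (14),

$$e_t\le e_i\le2\,\mathbb E|\mathcal A-V|+CN\,\mathbb Ep_i^*\le CN^{-\beta}+CN^{3/2}t^{-1/2}.$$

Taking $N=\lceil t^{1/4}\rceil$ proves the bound on the value.

*The root move.* Put $v=\mathbb E[V\mid\mathcal G_t]$. For $\eta>0$, let $\pi=\mathbb P(|V-v|>\eta\mid\mathcal G_t)$, so that $\mathbb E\pi\le e_t/\eta$.

The root action values are conditionally independent, so

$$\prod_a\mathbb P\big(Q(s_0,a)<v-\eta\mid\mathcal G_t\big)\le\pi.$$

Hence some $\mathcal G_t$-measurable move $a$ has its factor at most $\pi^{1/K}$. If $Q(s_0,a)\ge v-\eta$, $V\le v+\eta$ and $a\ne a^*$, then two root action values are within $2\eta$ of each other. That event has probability at most $C\eta$. Therefore

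$$\mathbb P(a\ne a^*)\le(e_t/\eta)^{1/K}+e_t/\eta+C\eta.$$

Since $\hat a_t$ and $a^*$ have the same conditional law, $\mathbb P(\hat a_t\ne a^*)\le2\,\mathbb P(a\ne a^*)$. Take $\eta$ to be the square root of the bound on $e_t$, and decrease $\alpha$ accordingly. ∎

### B.3 Proof of Corollary 5

Attach an independent run of PSTS to every nonterminal node. Whether the run at a node errs depends only on its subtree and its own randomness.

By Lemma 4 with $\rho=0$ and Theorem 4, the run at the depth-$n$ node of the principal variation errs with probability at most $C_0Ct^{-\alpha}$. If none of these $H$ runs errs, the line played is the principal variation. A union bound completes the proof. ∎
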